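# A Short Proof of the Hardness of Pricing Chance-Constrained q-Routes with Scenario or Independent Normal Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Fukasawa and Luedtke showed that finding a minimum cost chance-constraint feasible q-route is strongly $\mathcal{NP}$-hard, both for equally likely demand scenarios and for independent normal demands. We prove the two cases with one short argument. We choose demands for which the chance constraint describes a cube or a ball, and expanding one square then identifies the cheapest routes with Hamiltonian cycles. The argument extends to every fixed rational risk level in $(0,1)$ for scenarios, and in $(0,1/2)$ for normal demands. We also give direct proofs of two of their lower bounds on vehicle requirements: the quantile bound, and the distributionally robust bound for constraints represented by a convex cone.

## 1 Introduction

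In the chance-constrained vehicle routing problem (CCVRP), demands are random and each route may overload its vehicle with probability at most $\epsilon$. Column generation for routing problems commonly prices *q-routes*, which may revisit customers, because for deterministic positive integer demands a cheapest q-route can be found in pseudo-polynomial time [2]. Dinh, Fukasawa and Luedtke [3, Theorems 4 and 5] showed that under a chance constraint this pricing problem is strongly $\mathcal{NP}$-hard, for scenario demands and for independent normal demands. This is the theorem we reprove.

The two cases have separate proofs in [3], both by reduction from the Hamiltonian cycle problem. The scenario proof uses one scenario per customer and an extra scenario that consumes the permitted failure probability, and it treats routes with a single visit separately. The normal proof minimizes a sum of squares over integer vectors by an exchange argument. Pessoa et al. [11] obtained a related hardness result for robust constrained shortest paths. Later, Fukasawa and Gunter [5] proved hardness results for set-partitioning formulations with stochastic demands, and Ota and Fukasawa [10] did so for pricing in the two-stage scenario model. Our comparisons are with the May 2016 version of [3]; we describe [5, 10, 11] from their abstracts.

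Our proof removes the extra scenario, the case distinction and the exchange argument. With unit vectors as scenarios, the chance constraint confines the visit vector to the cube $[0,1]^n$. With centered normal demands, it confines it to the ball of radius $\sqrt n$ about the origin. The cube lies in the ball, and the ball meets the half-space $\sum_i y_i\ge n$ only at the all-ones vector. Thus the scenario case needs no analysis of its own.

The choice of source problem, the edge costs $-1$ and the ball constraint come from [3]. Unit-vector scenarios are the familiar device of enforcing elementary paths with one resource per vertex [1, 4]. Our contribution is to simplify the scenario instance and to settle both cases by a single identity.

Section 2 defines the pricing problem. Section 3 gives the proof and its extension to fixed risk levels. Section 4, which is independent of Section 3, shortens the proofs of two vehicle bounds in [3]. The only result we use without proof, apart from elementary facts, is the $\mathcal{NP}$-completeness of deciding whether an undirected graph has a Hamiltonian cycle [9].

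## 2 Problem definition

Let $G$ be an undirected graph with depot $0$ and customers $V_+=\{1,\dots,n\}$. The demands form a random vector $D$, the vehicle capacity is $b>0$, and the risk level is $\epsilon\in(0,1)$. We write $w(S)=\sum_{i\in S}w_i$. The all-ones vector is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and the standard normal distribution function is $\Phi$.

Consider a closed walk $0,v_1,\dots,v_k,0$ in $G$ with $k\ge1$ and $v_1,\dots,v_k\in V_+$. Its *visit vector* $y\in\mathbb Z^n_+\setminus\{0\}$ counts how often each customer occurs. The walk is a *CCq-route* if

$$\mathbb P\{D^\top y\le b\}\ge1-\epsilon. \tag{1}$$

The cost of a walk is the sum of its edge costs, with multiplicity. As in [3], edge costs stand for reduced costs and may be negative. The *pricing problem* is to find a CCq-route of minimum cost.

## 3 Hardness of pricing

**Theorem 1** ([3, Theorems 4 and 5])**.** *The pricing problem is strongly $\mathcal{NP}$-hard under each of the following demand models:*

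(a) *$D$ is given by a list of equally likely scenarios in $\mathbb Z^n_+$;*

(b) *the $D_i$ are independent and normal, with means and variances in $\mathbb Z_+$.*

*Proof.* Let $G$ be any graph on $\{0,\dots,n\}$ with $n\ge2$, and give every edge cost $-1$.

For (a), take the $n$ unit vectors as scenarios, with $b=1$ and $\epsilon=1/(n+1)$. The load in scenario $i$ is $y_i$, and no scenario may fail because $1/n>\epsilon$. So (1) says that $y_i\le1$ for all $i$.

For (b), take all means $0$ and all variances $n$, with $b=n$ and $\epsilon=1-\Phi(1)$. The load is a centered normal variable with standard deviation $\sqrt n\,\|y\|$. So (1) says that $\|y\|^2\le n$.

In both cases $\mathbf 1$ satisfies (1), and every visit vector satisfying (1) has $\|y\|^2\le n$. If such a vector also has $y(V_+)\ge n$, then

$$\|y-\mathbf 1\|^2=\|y\|^2-2y(V_+)+n\le0 .$$

Therefore

$$\text{a visit vector with } y(V_+)\ge n \text{ satisfies (1) if and only if } y=\mathbf 1. \tag{2}$$

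A walk costs $-(y(V_+)+1)$, and the walks with $y=\mathbf 1$ are the Hamiltonian cycles. By (2), a CCq-route of cost at most $-(n+1)$ exists if and only if $G$ is Hamiltonian. All integers in the instance have absolute value at most $n+1$, and in (b) the risk level is a constant, so the hardness is strong. □

### 3.1 Fixed risk levels and positive demands

Theorem 1 is now proved in full. As in [3], we were free to choose the risk level, and the normal instance has zero means. Neither feature is essential, because the reduction uses the demands only through (2).

**Corollary 1.** *Fix a rational $\epsilon$, with $0<\epsilon<1$ in model (a) or $0<\epsilon<1/2$ in model (b). The pricing problem with this $\epsilon$ is strongly $\mathcal{NP}$-hard. This holds even if the graph is complete, the edge costs lie in $\{-1,0\}$, and all scenario demands in (a), or all means in (b), are positive.*

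*Proof.* For (a), use $b=1$ and $N=\lfloor n/(1-\epsilon)\rfloor$ scenarios: the $n$ unit vectors and $N-n$ copies of $2\cdot\mathbf 1$. Since $n-1<(1-\epsilon)N\le n$, constraint (1) requires at least $n$ scenarios to be satisfied. Every visit vector violates the copies of $2\cdot\mathbf 1$. So (1) again says that $y_i\le1$ for all $i$, and (2) follows.

For (b), let $\kappa=\Phi^{-1}(1-\epsilon)>0$ and fix an integer $c\ge2\kappa$. Put $b=cn$ and $t=c^2n/\kappa^2\ge4n$. Take all means $0$ and all variances equal to an integer $s\in[t-2,t]$. Constraint (1) becomes $\|y\|^2\le nt/s$. Since $t/(n+1)>2$ for $n\ge2$, we have $nt/(n+1)<s\le t$, that is, $n\le nt/s<n+1$. For integer vectors, (1) is thus again $\|y\|^2\le n$, and (2) follows.

To find such an $s$, compute a rational $t'$ with $|t'-t|\le1/2$ and set $s=\lfloor t'-1/2\rfloor$. This requires the constant $\kappa$ only to within an error of order $1/n$. That takes time polynomial in $n$, since $\Phi$ can be evaluated from its power series and $\Phi'(\kappa)>0$.

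Next, in either model, replace $D$ by $D+\mathbf 1$ and $b$ by $b+n$. The event in (1) becomes $D^\top y\le b-(y(V_+)-n)$. It is unchanged for $y=\mathbf 1$ and can only shrink when $y(V_+)\ge n$, so (2) still holds.

Finally, add the missing edges with cost $0$. A CCq-route of cost at most $-(n+1)$ has at least $n+1$ edges, so (2) gives $y=\mathbf 1$. It then has exactly $n+1$ edges, all of cost $-1$, and is a Hamiltonian cycle of the original graph. Conversely, every such cycle is a CCq-route of that cost. All numbers in the instance are $O(n)$. □

## 4 Vehicle requirements in the capacity inequalities

For a nonempty $S\subseteq V_+$, let $r_\epsilon(S)$ be the least number of parts in a partition of $S$ into sets $T$ with $\mathbb P\{D(T)\le b\}\ge1-\epsilon$. It is $+\infty$ if there is no such partition. The capacity inequalities of [3] use lower bounds on this number.

### 4.1 The quantile bound

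Let $K$ be the fleet size and $Q_p(X)=\inf\{\alpha:\mathbb P\{X\le\alpha\}\ge p\}$. Two bounds are defined in [3]. The first, $k_\epsilon(S)$, equals $1$ if $\mathbb P\{D(S)\le b\}\ge1-\epsilon$ and $2$ otherwise. The second is $\rho_\epsilon(S)=\max_{1\le k\le K}a(S,k)$, where $a(S,1)=1$ and

$$a(S,k)=\min\bigl\{k,\ \lceil Q_{1-(k-1)\epsilon}(D(S))/b\rceil\bigr\}\qquad(k\ge2).$$

Both are truncations of one number. Let $m$ be the least positive integer $j$ such that

$$\mathbb P\{D(S)>jb\}\le j\epsilon. \tag{3}$$

It exists because every $j\ge1/\epsilon$ satisfies (3).

**Theorem 2.** *For every nonempty $S\subseteq V_+$,*

$$k_\epsilon(S)=\min\{2,m\},\qquad \rho_\epsilon(S)=\min\{K,m\},\qquad m\le r_\epsilon(S).$$

*In particular, if $K\ge2$, then $k_\epsilon(S)\le\rho_\epsilon(S)\le r_\epsilon(S)$.*

*Proof.* Suppose $S$ is partitioned into $j$ feasible sets. If $D(S)>jb$, some part has demand above $b$. The union bound gives (3), so $m\le r_\epsilon(S)$.

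The formula for $k_\epsilon(S)$ restates its definition. For $\rho_\epsilon(S)$, note that (3) is equivalent to $Q_{1-j\epsilon}(D(S))\le jb$. If $2\le k\le m$, this fails for $j=k-1$, so $a(S,k)=k$. If $k>m$, then $Q_{1-(k-1)\epsilon}(D(S))\le Q_{1-m\epsilon}(D(S))\le mb$, so $a(S,k)\le m$. Maximizing over $k\le K$ gives $\min\{K,m\}$. □

The last assertion is [3, Theorem 2], where $K\ge2$ is implicit in the use of $a(S,2)$. The union bound is also the idea behind [3, Lemma 1]. A general treatment of such bounds appears in [6].

### 4.2 The distributionally robust bound

Now require (1) to hold for every distribution in a set $\mathcal P$, and let $r^{\mathcal P}_\epsilon(S)$ be the corresponding least number of parts. Write $y^S$ for the incidence vector of $S$.

**Theorem 3** ([3, Theorem 6])**.** *Suppose there is a convex cone $\mathcal F\subseteq\mathbb R^{n+1}$ such that $y$ satisfies (1) for all $\mathbb P\in\mathcal P$ exactly when $(y,b)\in\mathcal F$. Let $g(y)=\inf\{u:(y,u)\in\mathcal F\}$. Then $r^{\mathcal P}_\epsilon(S)\ge\lceil g(y^S)/b\rceil$ for every nonempty $S\subseteq V_+$.*

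*Proof.* Let $S_1,\dots,S_r$ partition $S$ into feasible sets. Each $(y^{S_j},b)$ lies in $\mathcal F$, and hence so does their sum $(y^S,rb)$. Thus $g(y^S)\le rb$, and $r$ is an integer. □

The proof in [3] passes through conjugate duality and the robust bound of Gounaris, Wiesemann and Floudas [8]. The proof above uses only subadditivity, whose role in this setting was identified by Ghosal and Wiesemann [7].

## 5 Conclusion

Hardness of pricing under scenario demands and under independent normal demands has a common cause. In both models the chance constraint can admit the all-ones vector while confining all visit vectors to the ball of radius $\sqrt n$. A route with at least $n$ customer visits must then be a Hamiltonian cycle.
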